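# Sharp Strongly Adaptive Regret and Coverage for Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online conformal prediction on arbitrary data streams, where prediction sets should be accurate and valid on every window of time. Bhatnagar et al. (2023) proved a quantile-loss regret of $15D\sqrt{k(\log T+1)}$ on all windows of length $k$, where $T$ is the horizon and $D$ bounds the radii. Their guarantee of coverage on windows needs distributional assumptions. We give a deterministic algorithm for which, on every stream and every window, both the regret divided by $D$ and the deviation of the number of miscoverages from its target $\alpha k$ are at most
$$\sqrt{\alpha(1-\alpha)\,k\log(T/k)}+O\Big(\sqrt{\alpha(1-\alpha)k}+\log(eT/k)\Big).$$
We prove that among algorithms with $O(\sqrt T)$ total regret, the first term is optimal for each of the two criteria, including its leading constant. A single parameter extends both results to larger total regret budgets.

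## 1 Introduction

Prediction sets express the uncertainty of a model by listing plausible labels, with the aim of missing the true label only a fraction $\alpha$ of the time. Conformal prediction (Vovk et al., 2005) achieves this for exchangeable data. For streams whose distribution changes, Adaptive Conformal Inference (ACI; Gibbs and Candès, 2021) tunes the radius of the set by gradient descent on the quantile loss.

A guarantee averaged over the whole stream can hide long stretches of poor performance. Bhatnagar et al. (2023) therefore proposed Strongly Adaptive Online Conformal Prediction (SAOCP), whose regret is at most $15D\sqrt{k(\log T+1)}$ on every window of every length $k$. Its coverage is less well understood. The distribution-free bound concerns a randomized variant over the whole horizon, and involves a smoothness quantity that is not bounded a priori. The bound on windows assumes regular conditional densities and quantiles of small variation.

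This paper determines the best regret and coverage that can be guaranteed on windows. Write $\sigma=\sqrt{\alpha(1-\alpha)}$. Our contributions are as follows.

- We introduce CUSUM-OCP, which adds to ACI a weighted sum of change-detection statistics of the past miscoverages (Section 3). It is deterministic and takes $O(\log^2T)$ operations per round.
- We prove a strongly adaptive regret bound with leading term $D\sigma\sqrt{k\log(T/k)}$ (Section 4.1). The same algorithm has coverage error with leading term $\sigma\sqrt{\log(T/k)/k}$ on every window, with no distributional assumptions (Section 4.2).
- We show that an algorithm with $O(\sqrt T)$ total regret cannot improve either leading term by any constant factor, even if it gives up the other criterion (Section 4.3).

### 1.1 Related work

**Online conformal prediction.** ACI with a constant step controls coverage on every window, but has regret $O(\sqrt k)$ only at the length for which the step is tuned. The guarantees of Gibbs and Candès (2022) and Zhang et al. (2024) refer to a chosen window length or discount factor. Long-run coverage can also be obtained by error integration (Angelopoulos et al., 2023), decaying steps (Angelopoulos et al., 2024) and betting (Podkopaev et al., 2024; T. Liu et al., 2026). Ramalingam et al. (2025) study when regret implies coverage, and Liang et al. (2026) study training-conditional regret.

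Kaur et al. (2026) control several objectives on local intervals by weighting them with an adaptive experts algorithm. This is a general route to joint local guarantees, and its bounds are inherited from the experts algorithm. Our aim is the exact leading term.

**The cost of coverage constraints.** Gui et al. (2026) and M. Liu (2026) determine the order of the cost of enforcing coverage on all prefixes, measured by disagreement with an oracle and by set size, respectively. Our coverage lower bounds use their device of comparing the algorithm's errors with independent Bernoulli errors. Like M. Liu, we sum over disjoint windows. Our constraints apply to sliding windows, and our cost is the quantile loss.

**Strongly adaptive online learning.** Strongly adaptive regret is due to Daniely et al. (2015). Jun et al. (2017) obtained $O(\sqrt{k\log T})$, and Cutkosky (2020) gave bounds that adapt to the gradients. Even-Dar et al. (2008) and Kapralov and Panigrahy (2011) showed that a logarithmic overhead against one comparator buys very small regret against another. That trade-off underlies both our upper and lower bounds. For heavy-tailed gradients, Aggarwal (2026) gives interval bounds whose overhead disappears at the full horizon, and studies the cost of interval adaptation.

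We therefore do not claim a length-dependent logarithm as a new idea. To our knowledge, the optimal constants for regret and for coverage are new, as is their attainment by one algorithm.

## 2 Preliminaries

We use the setting of Bhatnagar et al. (2023). In round $t$ the learner sees $X_t$, chooses a radius $\hat s_t\in\mathbb R$, and outputs $\hat C_t(X_t,\hat s_t)$ from a family of sets that grow with the radius. The label $Y_t$ then determines the true radius $S_t$, the smallest radius whose set contains $Y_t$. The only assumption is that $S_t\in[0,D]$. In particular, $S_t$ may depend on $\hat s_t$.

The miscoverage indicator, its centered version, and the quantile loss are
$$\mathrm{err}_t=\mathbf 1\{\hat s_t<S_t\},\qquad z_t=\mathrm{err}_t-\alpha,\qquad \ell_t(s)=\max\{(1-\alpha)(S_t-s),\ \alpha(s-S_t)\}.$$
The number $-z_t$ is a subgradient of $\ell_t$ at $\hat s_t$.

**Coverage and regret on a window.** For an interval $I$ of rounds, let
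$$Z_I=\sum_{t\in I}z_t,\qquad \mathrm{Reg}(I)=\sum_{t\in I}\ell_t(\hat s_t)-\min_{u\in\mathbb R}\sum_{t\in I}\ell_t(u).$$
The minimum is attained in $[0,D]$. The coverage error on $I$ is $|Z_I|/|I|$. The strongly adaptive regret $\mathrm{SAReg}(T,k)$ is the maximum of $\mathrm{Reg}(I)$ over intervals $I\subseteq[T]$ of length $k$.

We write $Z_t=Z_{[1,t]}$ and $Z_0=0$. Since $z_t^2=\sigma^2+(1-2\alpha)z_t$ for both values of $z_t$,
$$V_I:=\sum_{t\in I}z_t^2\le\sigma^2|I|+|Z_I|.\tag{1}$$
Logarithms are natural. The letter $C$ denotes an absolute constant, which may change between occurrences and does not depend on $\alpha$.

## 3 CUSUM Online Conformal Prediction

Our algorithm runs ACI with a small step, suited to a long time scale $n$. It corrects the radius whenever a shorter window shows evidence of under- or overcoverage. The default choice is $n=T$.

**Rates and weights.** Set
$$b=\tfrac32,\qquad \gamma=\min\Big\{\frac1{\sigma\sqrt n},\frac1{30}\Big\},\qquad \lambda_j=\gamma b^j.$$
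Let $J\ge1$ be the largest index with $\lambda_J\le1/20$, so that $\lambda_J>1/30$. For $1\le j\le J$, *band* $j$ consists of $j$ rates, each with weight $c_j$:
$$\mathcal B_j=\{\gamma b^{\,j-1+m/j}:m=1,\dots,j\}\subset(\lambda_{j-1},\lambda_j],\qquad c_j=j^{-3}b^{-j}.$$

> **Algorithm 1: CUSUM-OCP**
>
> **Input:** level $\alpha\in(0,1)$, bound $D>0$, time scale $n\ge1$.
>
> Set $W^+_\eta(0)=W^-_\eta(0)=1$ for every rate $\eta$. For $t=1,2,\dots$:
>
> 1. Output $\hat C_t(X_t,\hat s_t)$, where
> $$\hat s_t=D\Big(\frac12+\gamma Z_{t-1}+\sum_{j=1}^Jc_j\sum_{\eta\in\mathcal B_j}\big(W^+_\eta(t-1)-W^-_\eta(t-1)\big)\Big).$$
> 2. Observe $z_t$ and set $Z_t=Z_{t-1}+z_t$.
> 3. For every rate and both signs, set $W^\pm_\eta(t)=\max\{1,\ (1\pm\eta z_t)W^\pm_\eta(t-1)\}$.

The algorithm maintains $J(J+1)=O(\log^2(en))$ statistics. The only feedback it needs is $\mathrm{err}_t$.

**Origin of the components.** Each $\log W_\eta^\pm$ is a CUSUM statistic (Page, 1954). Mixtures of such statistics over rates are used for change detection by Shin et al. (2024). The multiplicative step is the Prod update of Cesa-Bianchi et al. (2007). Summing the outputs of several learners follows Cutkosky (2019) and Jacobsen and Cutkosky (2022). Adding a nonlinear function of past errors to ACI is in the spirit of Angelopoulos et al. (2023).

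**The main difficulty.** A radius of at least $D$ always covers and a negative radius never does, which restrains the total in step 1. Large positive and negative terms could still cancel inside that total. Our key step, Lemma A.2, rules this out: every partial sum over bands $1,\dots,j$ stays near $[0,1]$, and each band stays bounded separately. The first fact gives the sharp constant for regret, and the second gives it for coverage.

## 4 Theory

For $k\le n$, define the remainder
$$r(n,k)=\sigma\sqrt k+\log(en/k).$$

### 4.1 Strongly Adaptive Regret

**Theorem 1 (Regret bound for CUSUM-OCP).** *For every stream and every interval $I$ of length $k\le n$, Algorithm 1 satisfies*
$$\mathrm{Reg}(I)\le D|Z_I|+CD\,r(n,k)\quad\text{and}\quad \mathrm{Reg}(I)\le D\sigma\sqrt{k\log(n/k)}+CD\,r(n,k).\tag{2}$$
*For $k\ge n$, it satisfies $\mathrm{Reg}(I)\le CD(\sigma k/\sqrt n+1)$.*

The proof is in Appendix B.1. By the first inequality, the factor $\sqrt{\log(n/k)}$ is paid only on windows whose observed coverage error is itself that large.

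**Comparison with SAOCP.** With $n=T$ we obtain, for all $k\in[T]$ at once,
$$\mathrm{SAReg}(T,k)\le D\sqrt{\alpha(1-\alpha)\,k\log(T/k)}+CD\,r(T,k).$$
Relative to $15D\sqrt{k(\log T+1)}$, the leading coefficient falls from $15$ to $\sqrt{\alpha(1-\alpha)}$, which is $0.3$ at 90% coverage. Also, $\log T$ becomes $\log(T/k)$, so the total regret has no logarithmic factor. The radii are bounded (Lemma A.2), so $\mathrm{Reg}(I)\le CDk$ as well. Hence the order of our bound is no worse than that of SAOCP even for $k<\log T$.

### 4.2 Coverage

**Theorem 2 (Coverage bound for CUSUM-OCP).** *For every stream and every interval $I$ of length $k\le n$, Algorithm 1 satisfies*
$$\Big|\frac1k\sum_{t\in I}\mathrm{err}_t-\alpha\Big|\le\sigma\sqrt{\frac{\log(n/k)}k}+\frac{C\,r(n,k)}k.\tag{3}$$
*Moreover, $|Z_I|\le C/\gamma\le C(\sigma\sqrt n+30)$ for intervals of any length.*

The proof is in Appendix B.2. Unlike the coverage bounds for SAOCP, (3) requires no randomization, density assumption or smoothness of weights. The last assertion shows that the corrections preserve the order of ACI's own coverage guarantee.

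**Unknown horizon.** Restarting removes the need to know $T$, at the cost of the sharp constant (Appendix B.3).

**Corollary 3 (Anytime version).** *Restart Algorithm 1 in each round $2^m$, $m\ge0$, with $n=2^m$. Then every interval $I$ of length $k$ that ends in round $t$ satisfies*
$$\max\{\mathrm{Reg}(I)/D,\ |Z_I|\}\le C\big(\sigma\sqrt{k\log(et/k)}+\log(et)\big).$$

### 4.3 Lower Bounds

Here the inputs carry no information, so an algorithm is a possibly randomized map from past true radii to $\hat s_t$. It may know all parameters, including $k$. Some constraint on total regret is needed, since ACI tuned to a single $k$ makes both criteria $O(\sqrt k)$ at that length.

**Theorem 4 (Optimality of the leading terms).** *Fix $\alpha,\varepsilon\in(0,1)$ and $A>0$. Consider a sequence of triples $k\le n\le T$ along which $L:=\log(n/k)\to\infty$ and $k/L\to\infty$. For each triple, take an algorithm such that*
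$$\mathbb E\,\mathrm{Reg}([T])\le AD\sigma T/\sqrt n\quad\text{for every fixed sequence in }[0,D]^T.\tag{4}$$
*Put $R=(1-\varepsilon)\sigma\sqrt{kL}$. The following hold for all sufficiently late triples.*

*(a) For some sequence, some interval $I\subseteq[T]$ of length $k$ has $\mathbb E\,\mathrm{Reg}(I)>DR$.*

*(b) If the algorithm is deterministic, then for some sequence, some interval $I\subseteq[T]$ of length $k$ has $Z_I>R$.*

*(c) Suppose also that $L/\log\log n\to\infty$. There is a distribution depending only on $(\alpha,D,n)$ such that, on i.i.d. radii drawn from it, some interval $I\subseteq[T]$ of length $k$ has $Z_I>R$ with probability tending to one. This holds for randomized algorithms too.*

The proof is in Appendix B.4. By Theorem 1, Algorithm 1 satisfies (4) with an absolute constant $A$ once $\sigma\sqrt n\ge1$. In this regime $r(n,k)=o(\sigma\sqrt{kL})$. Thus, for every sufficiently large constant $A$, the best guarantee on windows of length $k$ under the budget (4) is
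$$(1+o(1))\sqrt{\alpha(1-\alpha)\,k\log(n/k)},$$
both for $\mathrm{Reg}(I)/D$ and for $|Z_I|$. For the coverage of randomized algorithms, this conclusion uses the extra condition in (c). One run of Algorithm 1 attains both optima at all these lengths. The case $n=T$ is that of $O(\sqrt T)$ total regret.

Parts (b) and (c) concern undercoverage alone, so permitting conservative sets does not help.

## 5 Conclusion

A sum of CUSUM corrections to ACI attains the optimal leading term for both regret and coverage on windows of an arbitrary stream. The results are theoretical. The absolute constants in the remainders are large and unoptimized, and we have not tested the algorithm empirically. Natural next questions are the optimal second-order term and the sharp constant when the horizon is unknown.

## References

- V. Aggarwal (2026). Parameter-free interval-dynamic regret under heavy-tailed noise. arXiv:2610.02258.
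- A. Angelopoulos, R. Barber, S. Bates (2024). Online conformal prediction with decaying step sizes. *ICML*.
- A. Angelopoulos, E. Candès, R. Tibshirani (2023). Conformal PID control for time series prediction. *NeurIPS*.
- A. Bhatnagar, H. Wang, C. Xiong, Y. Bai (2023). Improved online conformal prediction via strongly adaptive online learning. arXiv:2302.07869.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.
- A. Cutkosky (2019). Combining online learning guarantees. *COLT*.
- A. Cutkosky (2020). Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*.
- A. Daniely, A. Gonen, S. Shalev-Shwartz (2015). Strongly adaptive online learning. *ICML*.
- A. Dembo, O. Zeitouni (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.
- E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman (2008). Regret to the best vs. regret to the average. *Machine Learning* 72.
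- I. Gibbs, E. Candès (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
- I. Gibbs, E. Candès (2022). Conformal inference for online prediction with arbitrary distribution shifts. arXiv:2208.08401.
- Y. Gui, R. Barber, C. Ma (2026). The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.
- A. Jacobsen, A. Cutkosky (2022). Parameter-free mirror descent. *COLT*.
- K.-S. Jun, F. Orabona, S. Wright, R. Willett (2017). Improved strongly adaptive online learning using coin betting. *AISTATS*.
- M. Kapralov, R. Panigrahy (2011). Prediction strategies without loss. *NeurIPS*.
- J. N. Kaur, I. Gibbs, M. Jordan (2026). Locally adaptive multi-objective learning. arXiv:2602.14952.
- J. Liang, Z. Ren, Y. Chen (2026). Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537.
- M. Liu (2026). The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646.
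- T. Liu, E. Dobriban, F. Orabona (2026). Online conformal prediction via universal portfolio algorithms. arXiv:2602.03168.
- E. S. Page (1954). Continuous inspection schemes. *Biometrika* 41.
- A. Podkopaev, D. Xu, K.-C. Lee (2024). Adaptive conformal inference by betting. *ICML*.
- R. Ramalingam, S. Kiyani, A. Roth (2025). The relationship between no-regret learning and online conformal prediction. arXiv:2502.10947.
- J. Shin, A. Ramdas, A. Rinaldo (2024). E-detectors: a nonparametric framework for sequential change detection. *New England Journal of Statistics in Data Science* 2.
- V. Vovk, A. Gammerman, G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
- Z. Zhang, D. Bombara, H. Yang (2024). Discounted adaptive online learning: towards better regularization. arXiv:2402.02720.

## Appendix A. Basic Properties of CUSUM-OCP

By rescaling, we take $D=1$ in both appendices. Define the band totals and the partial sums
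$$F_j^\pm(t)=c_j\sum_{\eta\in\mathcal B_j}W^\pm_\eta(t),\qquad P_j(t)=\frac12+\gamma Z_t+\sum_{l=1}^j\big(F_l^+(t)-F_l^-(t)\big).$$
Then $\hat s_t=P_J(t-1)$. The choice of rates and weights gives, for $0\le j\le J$,
$$\sum_{l=1}^Jc_l\sum_{\eta\in\mathcal B_l}\eta\le\gamma\sum_{l\ge1}l^{-2}\le2\gamma,\qquad \sum_{l=1}^j\lambda_l\le3\lambda_j,\qquad \sum_{l>j}\frac1{\lambda_{l-1}}\le\frac3{\lambda_j}.\tag{5}$$

### A.1 Excursions of the statistics

Let $Q_\eta^\pm=\eta^{-1}\log W_\eta^\pm$ and $g_\eta(y)=\eta^{-1}\log(1+\eta y)$. Then
$$Q_\eta^\pm(0)=0,\qquad Q^\pm_\eta(t)=\max\{0,\ Q^\pm_\eta(t-1)+g_\eta(\pm z_t)\}.$$
By concavity of the logarithm, $g_\eta(y)\le y$, and $g_\eta(y)$ is nonincreasing in $\eta$.

**Lemma A.1 (Excursions).** *Fix a time $t$ and rates $\eta,\theta$. Let $\tau$ be the last zero of $Q^-_\eta$ in $[0,t]$.*

1. *We have $Z_t\le Z_\tau$. If $\theta\le\eta$, then $Q^-_\theta(t)\ge Q^-_\theta(\tau)$.*
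2. *If $Q_\theta^+$ has no zero in $[\tau,t]$, then $Q^+_\theta(t)\le Q^+_\theta(\tau)$.*
3. *Otherwise, its last zero $\tau'$ in $[\tau,t]$ satisfies $Q^+_\theta(t)+Q^-_\eta(t)\le Q^-_\eta(\tau')$.*

*The same holds with the signs exchanged and $Z$ replaced by $-Z$.*

*Proof.* Since $Q_\eta^-$ is positive on $(\tau,t]$,
$$0\le Q^-_\eta(t)=\sum_{\tau<s\le t}g_\eta(-z_s).$$
This sum is at most $Z_\tau-Z_t$. If $\theta\le\eta$, it is also at most $\sum_{\tau<s\le t}g_\theta(-z_s)\le Q^-_\theta(t)-Q^-_\theta(\tau)$. This proves part 1.

In part 2 the truncation at zero is inactive, so $Q^+_\theta(t)-Q^+_\theta(\tau)\le Z_t-Z_\tau\le0$.

In part 3 both statistics are positive on $(\tau',t]$. Hence $Q^+_\theta(t)\le Z_t-Z_{\tau'}$ and $Q^-_\eta(t)-Q^-_\eta(\tau')\le Z_{\tau'}-Z_t$. Add these inequalities. ∎

### A.2 Bounded partial sums

**Lemma A.2 (Stability).** *There are an absolute constant $K$ and numbers $0\le\rho_j\le C(b^{-j/5}+\lambda_j)$ such that, for all $t\ge0$,*
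$$F_j^\pm(t)\le K\quad(1\le j\le J),\qquad -\rho_j\le P_j(t)\le1+\rho_j\quad(0\le j\le J).$$

*Proof.* Let $K\ge e^5$, to be fixed below. Put
$$M_j=K/c_j,\qquad q_j=\frac{\log M_j}{\lambda_{j-1}}.$$
Since $\log M_{j+1}-\log M_j\le\log12\le\frac12\log M_j$, the sequence $q_j$ is nonincreasing. If $F_j^\pm(t)\le K$, then every $\eta\in\mathcal B_j$ has $W_\eta^\pm(t)\le M_j$, and hence $Q_\eta^\pm(t)\le q_j$.

Call a statistic in band $j$ *quiet* if its $Q$-value is at most $q_j/2$. Its $W$-value is then at most $e^{\lambda_jq_j/2}=M_j^{3/4}$. So if all statistics of one sign in band $j$ are quiet, their band total is at most
$$\kappa_j:=jc_jM_j^{3/4}=K^{3/4}j^{1/4}b^{-j/4}.$$
Set $\delta_0=0$, and for $j\ge1$ set
$$\delta_j:=\sum_{l=1}^jc_l\sum_{\theta\in\mathcal B_l}\big(e^{\theta q_j/2}-1\big)\le\frac{2\gamma}{\lambda_j}M_j^{3/4}=2K^{3/4}j^{9/4}b^{-j/4}.$$
The inequality uses (5) and the convexity bound $e^{\theta x}-1\le(\theta/\lambda_j)(e^{\lambda_jx}-1)$ for $0\le\theta\le\lambda_j$.

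It follows that there is an absolute constant $C_0$, independent of $K$, with
$$\delta_j+2\sum_{i>j}\kappa_i\le C_0K^{3/4}b^{-j/5}\qquad(0\le j\le J).$$
In particular, $\kappa_i\le C_0K^{3/4}$ for all $i$. Define
$$\rho_j=C_0K^{3/4}b^{-j/5}+7K\lambda_j,$$
and fix $K$ so large that $1+3C_0K^{3/4}\le0.3K$.

We use induction on time. At time $0$ we have $F_j^\pm=jc_j\le1$ and $P_j=1/2$. Suppose the assertions hold at all times before $t_0$.

**Step 1: the partial sums at time $t_0$.** Fix $0\le j\le J$ and define
$$\widetilde P(t)=\frac12+\gamma Z_t+\sum_{l=1}^jc_l\sum_{\theta\in\mathcal B_l}\Big(e^{\theta\max\{Q_\theta^+(t),\,q_j/2\}}-W^-_\theta(t)\Big).$$
For $j=0$ the sum is empty. Since $W_\theta^+\ge1$, we have $P_j\le\widetilde P\le P_j+\delta_j$.

Let $t$ be the *earliest* maximizer of $\widetilde P$ on $\{0,\dots,t_0\}$. To prove $P_j(t_0)\le1+\rho_j$, it suffices to show $\widetilde P(t)\le1+\rho_j$. This is clear if $t=0$, so assume $t\ge1$.

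A round with $z_t<0$ cannot increase $\widetilde P$. Therefore $z_t>0$, and
$$P_J(t-1)=\hat s_t<S_t\le1.\tag{6}$$

We claim that every negative statistic in every band $i>j$ is quiet at time $t$. Suppose instead that $Q_\eta^-(t)>q_i/2$ for some $\eta\in\mathcal B_i$, and let $\tau<t$ be its last zero. Lemma A.1(1) gives $Z_t\le Z_\tau$. It also gives $W_\theta^-(t)\ge W_\theta^-(\tau)$ for every rate $\theta$ in bands $1,\dots,j$. Each such $\theta$ further satisfies
$$Q^+_\theta(t)\le\max\{Q^+_\theta(\tau),\ q_j/2\}.$$
Indeed, this is trivial if $Q_\theta^+(t)=0$, and it follows from Lemma A.1(2) if $Q_\theta^+$ has no zero in $[\tau,t]$. In the remaining case its last zero $\tau'$ lies in $[\tau,t)$. Lemma A.1(3) and the induction hypothesis then give
$$Q_\theta^+(t)\le Q^-_\eta(\tau')-Q_\eta^-(t)\le q_i-q_i/2\le q_j/2.$$
Comparing term by term, $\widetilde P(t)\le\widetilde P(\tau)$. This contradicts the choice of $t$ and proves the claim.

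Since $W^-_\eta(t)\ge(1-\eta)W^-_\eta(t-1)$, the claim yields $F_i^-(t-1)\le2\kappa_i$ for $i>j$. Together with (6),
$$P_j(t-1)\le P_J(t-1)+\sum_{i>j}F_i^-(t-1)\le1+2\sum_{i>j}\kappa_i.$$
In one round, each $W_\theta^\pm$ changes by at most $\theta$ times its previous value. By the induction hypothesis and (5),
$$P_j(t)-P_j(t-1)\le\gamma+2K\sum_{l=1}^j\lambda_l\le7K\lambda_j.$$
Hence $\widetilde P(t)\le1+2\sum_{i>j}\kappa_i+7K\lambda_j+\delta_j\le1+\rho_j$.

For the bound $P_j(t_0)\ge-\rho_j$, replace $z$ by $-z$ and $P_j$ by $1-P_j$, and exchange the signs of the statistics. The analogue of (6) holds because $z_t<0$ implies $\hat s_t\ge S_t\ge0$.

**Step 2: the band totals at time $t_0$.** Fix $1\le j\le J$. Suppose some $\theta,\eta\in\mathcal B_j$ have $Q^+_\theta(t_0)>q_j/2$ and $Q^-_\eta(t_0)>q_j/2$. By symmetry, assume that the last zero $\tau'<t_0$ of $Q_\theta^+$ is no earlier than that of $Q^-_\eta$. Lemma A.1(3) bounds the sum of the two values by $Q^-_\eta(\tau')\le q_j$, a contradiction.

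So all statistics of at least one sign are quiet, and $\min_\pm F_j^\pm(t_0)\le\kappa_j$. By Step 1,
$$|F_j^+(t_0)-F_j^-(t_0)|=|P_j(t_0)-P_{j-1}(t_0)|\le1+\rho_j+\rho_{j-1}.$$
Using $\lambda_j\le1/20$, we conclude that
$$\max_\pm F^\pm_j(t_0)\le\kappa_j+1+\rho_j+\rho_{j-1}\le1+3C_0K^{3/4}+0.7K\le K.$$
This completes the induction. ∎

### A.3 Regret of a single statistic

**Lemma A.3.** *For each rate $\eta$, each sign, each interval $I=(a,a+k]$ and each $U\ge1$,*
$$\sum_{t\in I}(\pm z_t)\big(U-W_\eta^\pm(t-1)\big)\le\frac{d(U,W^\pm_\eta(a))}\eta+\eta UV_I,$$
*where $d(U,w)=U\log(U/w)-U+w\ge0$.*

*Proof.* Write $W=W_\eta^\pm$ and $y_t=\pm z_t$. The function $d(U,\cdot)$ decreases on $(0,U]$, so replacing $w$ by $\max\{1,w\}$ cannot increase it. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\begin{aligned}d(U,W(t))-d(U,W(t-1))&\le-U\log(1+\eta y_t)+\eta y_tW(t-1)\\&\le\eta y_t\big(W(t-1)-U\big)+U\eta^2y_t^2.\end{aligned}$$
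Sum over $I$ and divide by $\eta$. ∎

## Appendix B. Proofs for Section 4

In B.1 and B.2 we write $I=(a,a+k]$, $v=\sigma^2k$ and $L=\log(n/k)$. Thus $r(n,k)=\sqrt v+L+1$. If $\gamma=1/(\sigma\sqrt n)$, then $\gamma\sqrt v=e^{-L/2}$.

### B.1 Proof of Theorem 1

We use Theorem 2, whose proof in B.2 depends only on Appendix A.

Fix $u\in[0,1]$ and $0\le j\le J$. By convexity, $\ell_t(\hat s_t)-\ell_t(u)\le z_t(u-\hat s_t)$. We compare bands $1,\dots,j$ with their values at time $a$, and the other bands with their initial values:
$$\begin{aligned}u-\hat s_t={}&\big(u-P_j(a)\big)+\gamma(Z_a-Z_{t-1})\\&+\sum_\pm\sum_{l\le j}c_l\sum_{\eta\in\mathcal B_l}\pm\big(W^\pm_\eta(a)-W^\pm_\eta(t-1)\big)\\&+\sum_\pm\sum_{l>j}c_l\sum_{\eta\in\mathcal B_l}\pm\big(1-W^\pm_\eta(t-1)\big).\end{aligned}$$
The constants $1$ in the last line cancel between the two signs. Multiply by $z_t$ and sum over $I$. The four terms contribute as follows.

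1. By Lemma A.2, the first contributes at most $(1+\rho_j)|Z_I|$.
2. The second contributes $\gamma(V_I-Z_I^2)/2\le\gamma V_I/2$.
3. For the third, apply Lemma A.3 with $U=W^\pm_\eta(a)$. By Lemma A.2 and (5), it contributes at most $6K\lambda_jV_I$.
4. For the fourth, apply Lemma A.3 with $U=1$, noting that $d(1,w)\le w$ for $w\ge1$. By Lemma A.2 and (5), it contributes at most $6K/\lambda_j+4\gamma V_I$.

With (1) and $\gamma\le\lambda_j$, this gives
$$\mathrm{Reg}(I)\le|Z_I|+C\Big[(b^{-j/5}+\lambda_j)|Z_I|+\lambda_jv+\frac1{\lambda_j}\Big].\tag{7}$$

Taking $j=0$ and using $|Z_I|\le C/\gamma$ yields $\mathrm{Reg}(I)\le C(1/\gamma+\gamma v)$. For $k\ge n$ this is at most $C(\sigma k/\sqrt n+1)$, as claimed. If $k\le n$ and $\gamma=1/30$, then $v\le900$, so $\mathrm{Reg}(I)\le C$ and (2) holds.

Now let $k\le n$ and $\gamma=1/(\sigma\sqrt n)$. Choose the largest $j\in\{0,\dots,J\}$ with $\lambda_j\le v^{-1/2}$. Theorem 2 gives $|Z_I|\le\sqrt{vL}+Cr(n,k)$.

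If $j=J$, then $v\le900$, and the bracket in (7) is at most $C(L+1)$.

If $j<J$, then $\lambda_j>1/(b\sqrt v)$. Hence $\lambda_jv+1/\lambda_j\le(1+b)\sqrt v$ and $b^{-j}=\gamma/\lambda_j\le be^{-L/2}$. Since $\sqrt L\,e^{-L/10}$ is bounded,
$$(b^{-j/5}+\lambda_j)|Z_I|\le C\sqrt v+\sqrt L+Cr(n,k).$$

In both cases the bracket is at most $Cr(n,k)$. This proves the first inequality in (2). The second follows from Theorem 2. ∎

### B.2 Proof of Theorem 2

By Lemma A.2, $\gamma|Z_I|=|P_0(a+k)-P_0(a)|\le1+2\rho_0\le C$. This proves the last assertion, and it also proves (3) when $\gamma=1/30$. Assume from now on that $\gamma=1/(\sigma\sqrt n)$ and $k\le n$.

For $|x|\le1/20$ we have $\log(1+x)\ge x-\frac{x^2}2(1+|x|)$. For $\eta\in\mathcal B_j$, Lemma A.2 and $W^\pm_\eta(a)\ge1$ therefore give
$$\log M_j\ge\log W_\eta^\pm(a+k)\ge\sum_{t\in I}\log(1\pm\eta z_t)\ge\pm\eta Z_I-\frac{\eta^2}2(1+\eta)V_I,$$
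where $M_j=Kj^3b^j$. Insert (1) and rearrange. Since $(1+\eta)/(1-\eta)\le1+3\eta$,
$$|Z_I|\le\frac{1+\eta}{1-\eta}\Big(\frac{\log M_j}\eta+\frac{\eta v}2\Big)\le\frac{\log M_j}\eta+\frac{\eta v}2+3\log M_j+2\eta^2v.\tag{8}$$
Define
$$\eta^*=\sqrt{(L+1)/v}\ \ge\gamma,\qquad h=\log(\eta^*/\gamma)=\tfrac12\big(L+\log(L+1)\big).$$

**Case 1: $\eta^*>\lambda_J$.** Then $v\le900(L+1)$ and $J\log b\le h$, so $\log M_J\le C(L+1)$. Taking $\eta=\lambda_J\in\mathcal B_J$ in (8) gives $|Z_I|\le C(L+1)$.

**Case 2: $\eta^*\le\lambda_J$.** Let $\eta$ be the smallest rate that is at least $\eta^*$, and let $\mathcal B_j$ be its band. The preceding rate, or $\gamma$ if there is none, equals $\eta b^{-1/j}$. Therefore
$$\lambda_{j-1}\le\eta b^{-1/j}\le\eta^*\le\eta\le\lambda_j,$$
and so $(j-1)\log b\le h\le j\log b$.

The first of these two inequalities gives $\log M_j\le L/2+C\log(L+2)$. The second gives $j\ge L$, because $\log b<1/2$. As $j\ge1$, we get $2j\ge L+1$, and hence
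$$\frac\eta{\eta^*}\le b^{1/j}\le1+\frac1{2j}\le1+\frac1{L+1}.$$
Consequently,
$$\frac{\log M_j}\eta\le\sqrt v\Big(\frac{\sqrt L}2+C\Big),\qquad\frac{\eta v}2\le\sqrt v\Big(\frac{\sqrt L}2+1\Big).$$
The last two terms of (8) are at most $C(L+1)$.

In both cases $|Z_I|\le\sqrt{vL}+C(\sqrt v+L+1)$. Dividing by $k$ gives (3). ∎

### B.3 Proof of Corollary 3

Both $\mathrm{Reg}(I)$ and $|Z_I|$ are subadditive over partitions of $I$. The restarts split $I$ into complete epochs and at most two partial epochs. By Theorems 1 and 2, a piece of length $k'$ in an epoch of length $n\le t$ contributes at most
$$C\big(\sigma\sqrt{k'\log(en/k')}+\log(en/k')\big).$$
Since $x\log(et/x)$ increases on $(0,t]$, each partial epoch satisfies the claimed bound. The lengths of the complete epochs are distinct powers of two, each at most $k$. Together they contribute at most $C(\sigma\sqrt k+\log(ek))$. ∎

### B.4 Proof of Theorem 4

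Let $\beta_1,\beta_2,\dots$ be independent Bernoulli$(\alpha)$ variables, and let $\xi_I=\sum_{t\in I}(\beta_t-\alpha)$. We use the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1) in the following form. For fixed $\alpha$ and $|I|=k$, if $x\to\infty$ and $x/\sqrt k\to0$, then
$$\log\mathbb P(\xi_I\ge x\sigma\sqrt k)=-(1+o(1))\,x^2/2.$$

Split the first $mk$ rounds into $m=\lfloor T/k\rfloor\ge T/(2k)$ blocks of length $k$. Call a block $I$ *heavy* if $\xi_I\ge R+\sigma\sqrt k$, and let $p$ be the probability of this event. Taking $x=(1-\varepsilon)\sqrt L+1$ shows that eventually $p\ge e^{-(1-\varepsilon)L/2}$. Hence
$$\Gamma:=mp\,\sigma\sqrt k\ \ge\ \frac{e^{\varepsilon L/2}}2\cdot\frac{\sigma T}{\sqrt n}.\tag{9}$$
In particular, $\Gamma$ eventually exceeds the budget in (4).

**Part (a).** Consider sequences $S_t=\beta_t\in\{0,1\}$. Clipping a prediction to $[0,1]$ cannot increase its loss, and on $[0,1]$ we have $\ell_t(s)=\ell_t(0)-(\beta_t-\alpha)s$. Let $\bar s_t$ be the clipped prediction averaged over the algorithm's randomness. It is a function of $\beta_1,\dots,\beta_{t-1}$. Put $G_I=\sum_{t\in I}(\beta_t-\alpha)\bar s_t$. Comparing with $u=0$ and $u=1$ shows that every fixed binary sequence satisfies
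$$\mathbb E\,\mathrm{Reg}(I)\ge\max\{0,\xi_I\}-G_I.\tag{10}$$

Suppose (a) fails. Then $G_I\ge\sigma\sqrt k$ on every heavy block, whatever precedes it. Fix the history before a block $I$, and let $g$ be the minimum of $G_I$ over the $2^k$ possible contents of the block. Under Bernoulli$(\alpha)$ contents, $G_I$ has mean zero. Thus $g\le0$ and
$$0\ge p\sigma\sqrt k+(1-p)g\ge p\sigma\sqrt k+g.$$
Choose a minimizing content for each block in turn, and set any remaining radii to $0$. The resulting sequence has $G_{[T]}\le-\Gamma$. By (10), its expected total regret is at least $\Gamma$, contradicting (4).

**A counting observation.** For parts (b) and (c), let
$$N=\sum_{t\le T}\max\{\beta_t-\mathrm{err}_t,\,0\}.$$
Each block $I$ contributes at least $\xi_I-Z_I$ to $N$. So if every block has $Z_I\le R$, then
$$N\ge\sigma\sqrt k\cdot\#\{\text{heavy blocks}\}.\tag{11}$$

**Part (b).** Set $S_t=\beta_t$ if $\hat s_t<1$, and $S_t=0$ otherwise. The algorithm is deterministic, so each realization of $\beta$ produces a fixed sequence to which (4) applies. Here $N=\sum_t\beta_t\mathbf 1\{\hat s_t\ge1\}$.

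If $\hat s_t\ge1$, then $\ell_t(\hat s_t)-\ell_t(0)\ge\alpha$. Otherwise convexity gives $\ell_t(\hat s_t)-\ell_t(0)\ge-(\beta_t-\alpha)\hat s_t$, which has conditional mean zero. Averaging over $\beta$,
$$\mathbb E\,\mathrm{Reg}([T])\ge\alpha\sum_{t\le T}\mathbb P(\hat s_t\ge1)=\mathbb EN.$$
If (b) fails, then (11) gives $\mathbb EN\ge\Gamma$, contradicting (4).

**Part (c).** Draw the radii independently, with $\mathbb P(S_t=0)=1-\alpha$ and
$$H(s):=\mathbb P(0<S_t\le s)=\alpha\,\frac{n^s-1}{n-1}\qquad(0\le s\le1).$$
Set $\beta_t=\mathbf 1\{S_t>0\}$. The excess risk $\mathcal E(s)=\mathbb E[\ell_t(s)-\ell_t(0)]$ is nonnegative on $\mathbb R$. On $[0,1]$ it equals
$$\mathcal E(s)=\int_0^sH(x)\,dx=\frac{H(s)}{\log n}-\frac{\alpha s}{n-1}.$$
It follows that for every real $s$,
$$\mathbb P(0<S_t\le s)\le\Big(\mathcal E(s)+\frac\alpha{n-1}\Big)\log n.$$
For $s<0$ the left side vanishes, and for $s>1$ we use $\mathcal E(s)\ge\mathcal E(1)$.

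Now $N=\sum_t\mathbf 1\{0<S_t\le\hat s_t\}$, and $S_t$ is independent of $\hat s_t$. Also $\sum_t\mathbb E\,\mathcal E(\hat s_t)\le\mathbb E\,\mathrm{Reg}([T])$. Hence (4) implies, eventually,
$$\mathbb EN\le\Big(\frac{A\sigma T}{\sqrt n}+\frac{\alpha T}{n-1}\Big)\log n\le\frac{2A\sigma T\log n}{\sqrt n}.$$
By Markov's inequality, (9), and $L/\log\log n\to\infty$,
$$\mathbb P(N\ge\Gamma/2)\le8A\,e^{-\varepsilon L/2}\log n\to0.$$
The number of heavy blocks is binomial with mean $mp\ge e^{L/2}/2\to\infty$. By Chebyshev's inequality, it is at least $mp/2$ with probability tending to one. So with probability tending to one (11) fails, and some block has $Z_I>R$. ∎
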